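\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The P\'olya-Gamma Gibbs Sampler Is Optimal up to \\
  Logarithmic Factors Among Gaussian \\ Data Augmentation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For logistic regression with $n$ observations, design matrix $X$ and
  a proper $\mathrm{N}_p(b,B)$ prior, the P\'olya-Gamma Gibbs sampler
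  is compared with every two-block data augmentation algorithm in
  which the regression coefficients are conditionally normal. The
  competitor's latent variable is arbitrary and may be tailored to the
  data. It is shown that the competitor's Dirichlet form, and hence
  its spectral gap, is at most $C\ell^2$ times that of the
  P\'olya-Gamma sampler, where $C$ is universal and
  $\ell=1+\log\{n(1+\lmax(BX^TX))\}$. A factor of order $\ell$ is
  unavoidable. The bound extends, with an extra factor $\kappa$, to
  log-concave conditionals with condition number $\kappa$ after an
  affine change of variables. Among Gaussian algorithms that augment
  each observation separately, the P\'olya-Gamma sampler exactly
  minimizes the lag-one autocorrelation of every linear function, and
  the factor $C\ell^2$ improves to $7/3$. As an application, the slow
  convergence of the sampler in a standard imbalanced-data example is
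  shown to be shared by all Gaussian data augmentation algorithms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider binary responses $y_1,\dots,y_n$ that are modeled as
independent, with success probabilities $F(\eta_i)$. Here $F$ is the
logistic distribution function, $\eta_i=x_i^T\beta$, and $x_i^T$ is row
$i$ of an $n\times p$ matrix $X$. Give $\beta$ a $\mathrm{N}_p(b,B)$
prior with $B$ positive definite. The posterior density is
\begin{equation}
  \label{eq:post}
  \pi(\beta)\propto
  \exp\Big\{-\frac12(\beta-b)^TB^{-1}(\beta-b)\Big\}
  \prod_{i=1}^n\frac{e^{(y_i-1/2)\eta_i}}{2\cosh(\eta_i/2)} \,.
\end{equation}
No assumption is made on $X$ or $y$.

A data augmentation (DA) algorithm for $\pi$ introduces a latent
variable $Z$ and alternates between drawing $Z$ given $\beta$ and
drawing $\beta$ given $Z$. The usual aim in logistic regression is to
make the second of these distributions normal. The best known solution
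is the P\'olya-Gamma (PG) Gibbs sampler of \citet{psw}. The
$\mathrm{PG}(1,|\eta|)$ distribution has density
$\cosh(\eta/2)e^{-\eta^2w/2}g(w)$ on $(0,\infty)$, where $g$ is the
density with Laplace transform $1/\cosh\sqrt{s/2}$. For
$w\in(0,\infty)^n$ put
\[
  \Sigma(w)=\Big(B^{-1}+\sum_{i=1}^n w_ix_ix_i^T\Big)^{-1}.
\]
One iteration of the sampler, started at $\beta$, has two steps.
\begin{enumerate}
\item Generate independent $W_i\sim\mathrm{PG}(1,|x_i^T\beta|)$,
  $i=1,\dots,n$.
\item Generate the next state from the normal distribution with
  covariance matrix $\Sigma(W)$ and mean
  $\Sigma(W)\{B^{-1}b+\sum_i(y_i-\frac12)x_i\}$.
\end{enumerate}

\citet{dh} proved that the Markov operator of this chain is
trace-class, and adapted the Monte Carlo method of \citet{qhk} to
bound its spectral gap on a given data set. Suppose that the gap is
small. Is this the fault of the P\'olya-Gamma variables, or would any
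other choice of $Z$ have been slow as well? There are a great many
choices, since each representation of $\pi$ as a mixture of normal
distributions yields one.

Our main result is that no choice is much better, on any data set.
Define
\begin{equation}
  \label{eq:ell}
  \Lambda=\lmax(BX^TX),\qquad \ell=1+\log\{n(1+\Lambda)\}.
\end{equation}
Every DA algorithm with a normal conditional for $\beta$ has a
Dirichlet form that is at most a universal multiple of $\ell^2$ times
that of the PG sampler (Theorem~\ref{thm:main}). Up to this factor,
then, the spectral gap of the PG sampler is a property of the
posterior itself: it is the largest gap that a normal mixture
representation of $\pi$ can produce. A factor of order $\ell$ can
really be gained (Proposition~\ref{prop:sharp}). However, if each
factor of the likelihood is augmented separately, then the gain is at
most $7/3$, and for lag-one autocorrelations of linear functions there
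is no gain at all (Theorem~\ref{thm:obs}).

Earlier theory for the PG sampler studies the chain on its own.
\citet{ch} established uniform ergodicity, \citet{lz} bounded the
mixing time in terms of $\lmax(B)\lmax(X^TX)$, and \citet{jspd} showed
that the chain is slow when the responses are very imbalanced. Other
conditionally normal augmentations of the logistic likelihood appear
in \citet{hh}, \citet{gp} and \citet{zfw}, and \citet{psw} compared
their sampler with its predecessors numerically. The closest published
optimality result that we know of concerns optimization. The quadratic
bound of \citet{jj}, which \citet{dr} connected with the PG variables,
is the sharpest tangent quadratic bound on a single logistic
log-likelihood term (\citealp{dl}; see also \citealp{anc}). The
reflection $\eta\mapsto-\eta$ behind that fact is also the starting
point for Theorem~\ref{thm:obs}. Theorem~\ref{thm:main} needs a
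different argument, because a general mixture representation of $\pi$
has no latent variable attached to observation $i$.

Section~\ref{sec:general} states the main theorem and the structural
result on which it rests. Section~\ref{sec:obs} treats augmentations
of one observation at a time, and Section~\ref{sec:app} applies the
main theorem to imbalanced data. In Section~\ref{sec:sharp} we show
that a logarithmic factor is necessary. The proofs for
Sections~\ref{sec:general} and~\ref{sec:obs} are in the Appendix.

\section{Comparison with an Arbitrary Augmentation}
\label{sec:general}

An \emph{augmentation} of $\pi$ is a random element $Z$ of a standard
Borel space, defined jointly with $\beta\sim\pi$. The joint law may
depend on $(X,y,b,B)$ in any way. The corresponding DA algorithm has
Markov operator $K_Zf=\E[\E\{f(\beta)\mid Z\}\mid\beta]$ on the real
Hilbert space $L^2(\pi)$. This operator is self-adjoint and positive,
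and its Dirichlet form is
\[
  \cE_Z(f)=\langle f,(I-K_Z)f\rangle=\E\Var\{f(\beta)\mid Z\}
\]
\citep{lwk}. For non-constant $f$, the stationary lag-one
autocorrelation is $1-\cE_Z(f)/\Var_\pi f$. The spectral gap is
$\gamma_Z=\inf_f\cE_Z(f)/\Var_\pi f$. When $f$ has mean zero and
variance one, its integrated autocorrelation time is
\[
  \tau_Z(f)=1+2\sum_{k\ge1}\langle f,K_Z^kf\rangle\in[1,\infty].
\]
This is the asymptotic variance of the ergodic average of $f$. The
symbols $K,\cE,\gamma,\tau$ without a subscript refer to the PG
sampler.

\begin{definition}
  \label{def:kappa}
  An augmentation has \emph{condition number at most} $\kappa\ge1$ if,
  given $Z$, the vector $\beta$ is distributed as $\mu+Ru$, where
  $\mu\in\R^p$, $R$ is a $p\times p$ matrix, and $u$ has a density
  $e^{-V}$ with $V\in C^2(\R^p)$ and
  \[
    \kappa^{-1}I\preceq\nabla^2V(u)\preceq I\qquad\text{for all }u\in\R^p.
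  \]
  Here $\mu$, $R$ and $V$ depend measurably on $Z$, and $R$ may be
  singular. The augmentation is \emph{Gaussian} if this holds with
  $\kappa=1$, that is, if $\beta$ given $Z$ is normal, possibly with a
  singular covariance matrix.
\end{definition}

Allowing singular $R$ admits algorithms that update only a randomly
chosen block of coordinates. Allowing $\kappa>1$ admits, for example,
the proximal sampler of \citet{lst} with
$Z\mid\beta\sim\mathrm{N}_p(\beta,(B^{-1}+X^TX/4)^{-1})$, for which one
can take $\kappa=2$. The following theorem is proven in
Appendix~\ref{app:main}.

\begin{theorem}
  \label{thm:main}
  There is a universal constant $C$ such that, for every posterior of
  the form \eqref{eq:post} and every augmentation with condition
  number at most $\kappa$,
  \[
    \cE_Z(f)\le C\kappa\ell^2\,\cE(f)\qquad\text{for all }f\in L^2(\pi).
  \]
  Consequently, $\gamma_Z\le C\kappa\ell^2\gamma$, and
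  $\tau(f)\le2C\kappa\ell^2\tau_Z(f)$ for every $f$ with mean zero and
  variance one.
\end{theorem}

The proof gives $C=6\times10^6$, which we have not tried to optimize.
The content of the theorem is the scaling, which involves $n$ and
$\Lambda$ only through logarithms and has no separate dependence on
$p$.

The reason behind the theorem is that the components of a mixture
representation of $\pi$ cannot be wide. For $s\ge1$ define
\begin{equation}
  \label{eq:M}
  M_s(\beta)=B^{-1}+\sum_{i=1}^n\frac{x_ix_i^T}{s+|x_i^T\beta|}\,,
  \qquad\text{and let}\qquad L=\lceil82\ell\rceil .
\end{equation}
Up to constant factors, $M_1(\beta)$ is the mean precision
$\E\{\Sigma(W)^{-1}\mid\beta\}$ used by the PG sampler, and
$M_L\preceq M_1\preceq LM_L$. The next result says that, with high
probability, $RR^T\preceq L\,M_L(\beta)^{-1}$. Its proof is in
Appendix~\ref{app:width}.

\begin{proposition}
  \label{prop:width}
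  Let $\tilde\pi$ be the posterior for the data $(X,y)$ under any
  normal prior whose covariance matrix satisfies
  $0\prec\tilde B\preceq B$. Consider an augmentation of $\tilde\pi$ as
  in Definition~\ref{def:kappa}, except that only the upper bound
  $\nabla^2V\preceq I$ is required. Then, with $L$ and $M_L$ computed
  from $B$,
  \[
    P\big\{\lmax\big(R^TM_L(\beta)R\big)>L\big\}\le4ne^{-L}.
  \]
\end{proposition}

A bound in probability does not by itself control a spectral gap,
because the slowest function might be concentrated on the exceptional
set. This is why Proposition~\ref{prop:width} is stated for a whole
family of priors. We apply it after conditioning on artificial data
with a Gaussian likelihood, in the spirit of the localization schemes
of \citet{ce}. The artificial data come from a weakened copy of the
P\'olya-Gamma experiment itself.

\begin{remark}
  Theorem~\ref{thm:main} concerns two-block Gibbs samplers. It does not
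  cover algorithms that add a parameter expansion step \citep{zfw} or
  a Metropolis--Hastings correction \citep{djd}, and it does not cover
  truncated normal conditionals for $\beta$. It shows that a gain of
  more than order $\ell^2$ over the PG sampler requires leaving the
  class of Gaussian DA algorithms.
\end{remark}

\section{Augmenting One Observation at a Time}
\label{sec:obs}

Gaussian augmentations are usually built from identities of the form
\begin{equation}
  \label{eq:obs}
  F(\eta)^{y_i}\{1-F(\eta)\}^{1-y_i}
  =\int e^{a\eta-t\eta^2/2}\,\nu_i(da,dt)\qquad\text{for all }\eta\in\R,
\end{equation}
where $\nu_i$ is a measure on $\R\times(0,\infty)$. Given $\beta$, one
draws independent pairs $(a_i,t_i)$ with laws proportional to
$e^{a\eta_i-t\eta_i^2/2}\nu_i(da,dt)$, and takes $Z$ to be the list of
these pairs. Then $\beta$ given $Z$ is normal with covariance matrix
$\Sigma(t)$, where $t=(t_1,\dots,t_n)$. We call such an augmentation
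\emph{observation-wise}. The PG sampler corresponds to
\[
  \nu_i^{\mathrm{PG}}(da,dt)=\tfrac12\,\delta_{y_i-1/2}(da)\,g(t)\,dt .
\]
The two-block sampler based on the representation of \citet{hh} is
another example. There $t$ is the reciprocal of a latent variance and
$a/t$ is a latent utility.

For this class there are no logarithms and the constants are small.
The proof is in Appendix~\ref{app:obs}.

\begin{theorem}
  \label{thm:obs}
  Let $Z$ be an observation-wise augmentation of \eqref{eq:post}.
  \begin{enumerate}
  \item[(a)] $\cE_Z(f)\le\cE(f)$ for every linear function $f$. If all
    the $x_i$ are non-zero, then equality holds for every linear $f$
    only if $\nu_i=\nu_i^{\mathrm{PG}}$ for all $i$.
  \item[(b)] $\cE_Z(f)\le\frac73\,\cE(f)$ for every $f\in L^2(\pi)$.
  \item[(c)] We have
    \[
      \frac1{\gamma_Z}\ge\frac34\Big(\frac1\gamma-1\Big)
      \qquad\text{and}\qquad
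      \tau_Z(f)+1\ge\frac34\{\tau(f)-1\}
    \]
    for every $f$ with mean zero and variance one.
  \end{enumerate}
\end{theorem}

By part (c), when the PG sampler is slow, no choice of the $\nu_i$ can
shorten its relaxation time by much more than a quarter. We do not
know whether $3/4$ can be replaced by $1$.

\section{An Application: Imbalanced Data}
\label{sec:app}

Consider an intercept-only model of the kind studied by \citet{jspd}.
Take $p=1$, $n\ge3$, $x_i=1$ and $y_i=0$ for all $i$, and a standard
normal prior. Then $\Lambda=n$. The function $U=-\log\pi$ satisfies
$U'(\beta)=\beta+nF(\beta)$ and $U''\ge1$. Its minimizer lies in
$[-\log n,0]$, so $\E|\beta|\le1+\log n$. Since $\E U'(\beta)=0$ and
$F'\le F$, we have $\E U''(\beta)\le1-\E\beta\le2+\log n$. The
Cram\'er--Rao inequality then gives $\Var_\pi\beta\ge1/(2+\log n)$. On
the other hand, \eqref{eq:inv} and \eqref{eq:jensen} in the Appendix
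give $\cE(\beta)=\E\Sigma(W)\le(8+2\E|\beta|)/n$. Therefore
\[
  \gamma\le\frac{(10+2\log n)(2+\log n)}{n}\,.
\]
By Theorem~\ref{thm:main}, \emph{every} Gaussian DA algorithm for this
posterior has spectral gap $O(n^{-1}\log^4n)$, uniformly in the choice
of latent variable.

The example also shows that the dependence on $\kappa$ in
Theorem~\ref{thm:main} is correct up to logarithms. A constant $Z$
gives independent sampling, so $\gamma_Z=1$, and it has condition
number at most $1+n/4$.

\section{Joint Versus Observation-wise Augmentation}
\label{sec:sharp}

In view of Theorem~\ref{thm:obs}, one might expect the factor $\ell^2$
in Theorem~\ref{thm:main} to be removable. This is false already for
$p=2$ and bounded covariates.

\begin{proposition}
  \label{prop:sharp}
  Let $n\ge2$, $p=2$, $B=I$, $b=(0,n^2)^T$, $x_i=(1,-i/n^2)^T$ and
  $y_i=0$ for all $i$, so that $\ell$ is of order $\log n$. There are
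  universal constants $c_1,c_2>0$ such that $\gamma\le c_1/\log n$,
  while some Gaussian augmentation, with singular covariance matrices,
  has $\gamma_Z\ge c_2$.
\end{proposition}

\begin{proof}
\emph{A univariate construction.} We first show that a density
$e^{-V}$ on $\R$ with $1\le V''\le4$ has a Gaussian augmentation with
gap at least $1/130$. Let $x\sim e^{-V}$, and put
\[
  q(z\mid x)=\frac1{\sqrt{2\pi}}
  \exp\Big\{V(x)-V(z)-V'(z)(x-z)-\frac52(x-z)^2\Big\}.
\]
The exponent lies between $-2(x-z)^2$ and $-(x-z)^2/2$, so
$\alpha(x)=\int q(z\mid x)\,dz\in[\frac12,1]$. With probability
$\alpha(x)$ declare a success and record a draw $z$ from
$q(\cdot\mid x)/\alpha(x)$. Otherwise declare a failure and record $x$.
Given the outcome and the record, $x$ is normal with variance $1/5$ or
$0$.

Work conditionally on success. The density of $x$ is now proportional
to $\alpha e^{-V}$, so its Poincar\'e constant is at most $2$, by
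\eqref{eq:BE} and the bounds on $\alpha$. The laws of $z$ given $x$
form an exponential family with natural parameter $x$ and statistic
$5z-V'(z)$. This statistic is $4$-Lipschitz and $\Var(z\mid x)\le2$, so
the Fisher information is at most $32$. For bounded $\phi$ the
Cram\'er--Rao and Poincar\'e inequalities give
$\Var\E\{\phi(z)\mid x\}\le64\,\E\Var\{\phi(z)\mid x\}$. Thus the
squared maximal correlation of $x$ and $z$ is at most $64/65$, and
$\E\Var\{f(x)\mid z\}\ge\Var f(x)/65$. Removing the conditioning and
using $\alpha\ge\frac12$ proves the claim.

\emph{The fast algorithm.} Let $U=-\log\pi$ and
$A=\{\beta_2\ge n^2/2\}$. Direct calculation gives
\[
  1\le\partial_2^2U\le2,\qquad|\partial_2U-(\beta_2-n^2)|\le1 .
\]
On $A$, the points $\eta_i=\beta_1-i\beta_2/n^2$ are spaced at least
$\frac12$ apart. As $F'$ is unimodal with maximum $\frac14$ and integral
one, $1\le\partial_1^2U=1+\sum_iF'(\eta_i)\le4$ on $A$.

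To define $Z$, toss a fair coin and record the result. On heads, record
$\beta_1$ and apply the univariate construction to the law of $\beta_2$
given $\beta_1$. On tails, record $\beta_2$, and apply the construction
to the law of $\beta_1$ given $\beta_2$ if $A$ occurs; if it does not,
record $\beta_1$ as well. This augmentation is Gaussian, and
\[
  \cE_Z(f)\ge\frac{Q(f)}{260},\qquad
  Q(f):=\E\Var(f\mid\beta_1)+\E\{1_A\Var(f\mid\beta_2)\}.
\]
By the bound on $\partial_2U$, the density of $\beta_2$ given $\beta_1$
is at least a universal $c_0>0$ on $[n^2-1,n^2+1]$. Hence
$h=\E(f\mid\beta_1)$ satisfies
\[
  2c_0\Var_\pi h\le\E\big[1_A\{h-\E(h\mid\beta_2)\}^2\big]\le2Q(f).
\]
So $\Var_\pi f=\E\Var(f\mid\beta_1)+\Var_\pi h\le(1+1/c_0)Q(f)$, and
$\gamma_Z$ is bounded below.

\emph{The PG sampler.} We use the test function $\beta_1$. By the
Cram\'er--Rao inequality,
$\Var_\pi\beta_1\ge\E\{1_A\Var(\beta_1\mid\beta_2)\}\ge c_0/2$. Since
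$\nabla^2U\succeq I$ and $|\nabla U(b)|\le\sqrt2\sum_ie^{-i}\le1$,
integration by parts gives
\[
  2=\E\{(\beta-b)^T\nabla U(\beta)\}\ge\E|\beta-b|^2-\E|\beta-b| .
\]
Thus $\E|\beta-b|\le2$, and $\E|\eta_i|\le i+3\le4i$. By \eqref{eq:inv},
$\E(1/W_i)\le16i$. Let $H_n=\sum_{i\le n}1/i$, and use \eqref{eq:var}
with $v=(1,0)^T$ and $\xi_i=1/(iH_n)$. This yields
\[
  \cE(\beta_1)=\E\,\Sigma(W)_{11}
  \le\frac1{(nH_n)^2}+\sum_{i=1}^n\frac{16i}{(iH_n)^2}\le\frac{17}{H_n}\,.
\]
Hence $\gamma\le34/(c_0\log n)$.
\end{proof}

The largest possible gain over the PG sampler within the Gaussian class
therefore has order between $\ell$ and $\ell^2$. We have not determined
the exact order.

\vspace*{8mm}

\noindent{\LARGE \bf Appendix}
\appendix

\section{Preliminaries}
\label{app:prelim}

Let $W\sim\mathrm{PG}(1,\eta)$ with $\eta\ge0$. From the form of the
density,
\begin{equation}
  \label{eq:lap}
  \E e^{-sW}=\frac{\cosh(\eta/2)}{\cosh(\sqrt{\eta^2+2s}/2)},\qquad s\ge0 .
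\end{equation}
The mean of $W$, and the Fisher information that $W$ carries about
$\eta$, are
\begin{equation}
  \label{eq:mj}
  m(\eta)=\frac{\tanh(\eta/2)}{2\eta}
  \le\min\Big\{\frac14,\frac1{2\eta}\Big\}\le\frac1{1+\eta},
  \qquad j(\eta)=m(\eta)-F'(\eta).
\end{equation}
Integrating \eqref{eq:lap} over $s$, and using
$1/\cosh(r/2)\le2e^{-r/2}$, gives
\begin{equation}
  \label{eq:inv}
  \E\frac1W=\cosh(\eta/2)\int_\eta^\infty\frac{r\,dr}{\cosh(r/2)}
  \le(1+e^{-\eta})(2\eta+4)\le8+2\eta .
\end{equation}

For $v\in\R^p$ and $t\in(0,\infty)^n$, the Woodbury formula shows that
\begin{equation}
  \label{eq:var}
  v^T\Sigma(t)v=\min_{\xi\in\R^n}
  \Big\{(v-X^T\xi)^TB(v-X^T\xi)+\sum_{i=1}^n\frac{\xi_i^2}{t_i}\Big\}.
\end{equation}
The mean of a minimum is at most the minimum of the means. So if $t$ is
random and $\E(1/t_i)\le r_i<\infty$ for each $i$, then
\begin{equation}
  \label{eq:jensen}
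  \E\,\Sigma(t)\preceq\Big(B^{-1}+\sum_{i=1}^n\frac{x_ix_i^T}{r_i}\Big)^{-1}.
\end{equation}

We use two classical results. First, a finite measure $\rho$ with a
log-concave density satisfies
$\rho(A_1)\rho(A_2)\le\rho(\frac12A_1+\frac12A_2)^2$ for convex sets
$A_1,A_2$ \citep{prek}. Second, if a probability density $e^{-U}$ on
$\R^p$ satisfies $\nabla^2U\succeq H$ for a constant matrix $H\succ0$,
then, for bounded Lipschitz $h$,
\begin{equation}
  \label{eq:BE}
  \Var h\le\E(\nabla h^TH^{-1}\nabla h),\qquad
  \Ent(h^2)\le2\,\E(\nabla h^TH^{-1}\nabla h),
\end{equation}
where $\Ent\phi=\E(\phi\log\phi)-\E\phi\log\E\phi$
\citep[Chapters 4 and 5]{bgl}.

Call $h:\R^p\to\R$ \emph{regular} if it is bounded and continuously
differentiable with bounded gradient. Let
$J(\beta)=\sum_ij(|\eta_i|)x_ix_i^T$, the Fisher information of
$(W_1,\dots,W_n)$ about $\beta$. Both theorems are deduced from the
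following lemma.

\begin{lemma}
  \label{lem:transfer}
  Let $H(\beta)$ be positive definite with $H(\beta)\succeq J(\beta)$.
  Suppose that an augmentation satisfies
  $\cE_Z(h)\le c\,\E\{\nabla h^TH(\beta)^{-1}\nabla h\}$ for all regular
  $h$. Then, for all $f\in L^2(\pi)$,
  \[
    \cE_Z(Kf)\le c\,\langle f,K(I-K)f\rangle
    \qquad\text{and}\qquad\cE_Z(f)\le(1+c)\,\cE(f).
  \]
\end{lemma}

\begin{proof}
By continuity we may assume that $f$ is bounded. Put
$\phi(W)=\E\{f(\beta)\mid W\}$ and $h=Kf=\E(\phi\mid\beta)$. The laws of
$W$ given $\beta$ form an exponential family, and $g$ has an
exponential moment, so we may differentiate under the integral sign.
Thus $\nabla h$ is the conditional covariance of $\phi$ and the score,
and
\[
  (v^T\nabla h)^2\le\Var(\phi\mid\beta)\,v^TJ(\beta)v
  \qquad\text{for all }v\in\R^p .
\]
Since $J\preceq X^TX/4$, the function $h$ is regular. Taking
$v=H^{-1}\nabla h$ gives
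$\nabla h^TH^{-1}\nabla h\le\Var(\phi\mid\beta)$. The mean of the right
side is $\langle f,Kf\rangle-\|Kf\|^2$, which proves the first
inequality. Next, $\cE_Z^{1/2}$ is a seminorm bounded by the $L^2$ norm.
So, by the Cauchy--Schwarz inequality,
\begin{align*}
  \cE_Z(f)&\le\big\{\cE_Z(Kf)^{1/2}+\|f-Kf\|\big\}^2\\
  &\le(1+c)\big\{\langle f,K(I-K)f\rangle+\langle f,(I-K)^2f\rangle\big\}
  =(1+c)\,\cE(f).\qedhere
\end{align*}
\end{proof}

Finally, for $f$ with mean zero and variance one, the spectral theorem
gives
\begin{equation}
  \label{eq:tau}
  \frac{\tau_Z(f)+1}2=\sup_{h\in L^2(\pi)}\{2\langle f,h\rangle-\cE_Z(h)\}.
\end{equation}

\section{Proof of Proposition~\ref{prop:width}}
\label{app:width}

\begin{proof}
\emph{Step 1: the prior.} We show that $RR^T\preceq B$ almost surely.
Fix $\theta\in\R^p$, and let $\tilde b$ be the prior mean. The
likelihood is bounded, so
\[
  \exp\{-s\theta^T\tilde b-s^2\theta^T\tilde B\theta/2\}\,
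  \E(e^{s\theta^T\beta}\mid Z)
\]
has a mean that is bounded in $s$. Since
$V(u)\le V(0)+u^T\nabla V(0)+|u|^2/2$, we also have
\[
  \E(e^{s\theta^T\beta}\mid Z)\ge(2\pi)^{p/2}
  \exp\big\{s\theta^T\mu-V(0)+|sR^T\theta-\nabla V(0)|^2/2\big\}.
\]
The first expression therefore tends to infinity with $s$ on the event
$|R^T\theta|^2>\theta^T\tilde B\theta$. By Fatou's lemma this event is
null. Letting $\theta$ range over a countable dense set gives
$RR^T\preceq\tilde B\preceq B$.

\emph{Step 2: a fixed set of observations.} Let
$S\subseteq\{1,\dots,n\}$ have $k\ge1$ elements, and define
\[
  N_S(v)=\sum_{i\in S}|x_i^Tv|,\qquad
  \Theta_S=\max_{|u|\le1}N_S(Ru)^2 .
\]
We claim that
\begin{equation}
  \label{eq:oneS}
  P\{N_S(\beta)\le r,\ \Theta_S\ge64r\}\le e^{-r}\qquad\text{for all }r\ge k .
\end{equation}
Let $D=\{v:N_S(v)\le r\}$, a symmetric convex set. Modulo its kernel,
$N_S$ is a norm on a space of dimension at most $k$. By the usual
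volume argument, $\{N_S=32r\}$ is covered by at most $65^k$ sets
$v_j+D$ with $N_S(v_j)=32r$.

When $\Theta_S\ge64r$, choose $u_0$, measurably in $Z$, such that
$v=Ru_0$ has $N_S(v)=32r$ and $|u_0|^2=(32r)^2/\Theta_S\le16r$. Let
$A_j$ be the event that $\Theta_S\ge64r$ and $v\in v_j+D$. It depends
only on $Z$. The bound $\nabla^2V\preceq I$ implies
\[
  e^{-V(u)}\le e^{|u_0|^2/2}\big\{e^{-V(u+u_0)}e^{-V(u-u_0)}\big\}^{1/2}.
\]
Integrate over $\{u:\mu+Ru\in D\}$ and apply the Cauchy--Schwarz
inequality. On $A_j$ we have $\pm v+D\subseteq\pm v_j+2D$, so
\[
  P(\beta\in D\mid Z)\le e^{8r}
  \big\{P(\beta\in v_j+2D\mid Z)\,P(\beta\in-v_j+2D\mid Z)\big\}^{1/2}.
\]
Taking expectations and using Cauchy--Schwarz again,
\begin{equation}
  \label{eq:shift}
  P(A_j,\ \beta\in D)\le e^{8r}
  \big\{\tilde\pi(v_j+2D)\,\tilde\pi(-v_j+2D)\big\}^{1/2}.
\end{equation}

The right side no longer involves the augmentation. To bound it, put
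$\rho(\beta)=\tilde\pi(\beta)\prod_{i\in S}2\cosh(\eta_i/2)$. This
cancels the denominators in \eqref{eq:post} with $i\in S$, so $\rho$ is
log-concave and integrable. Moreover,
\[
  2^{-k}e^{-N_S/2}\rho\le\tilde\pi\le e^{-N_S/2}\rho .
\]
We have $N_S\ge30r$ on $\pm v_j+2D$, and $N_S\le2r$ on $2D$. Pr\'ekopa's
inequality now gives
\[
  \big\{\tilde\pi(v_j+2D)\,\tilde\pi(-v_j+2D)\big\}^{1/2}
  \le e^{-15r}\rho(2D)\le2^ke^{-14r}.
\]
Summing \eqref{eq:shift} over $j$ bounds the probability in
\eqref{eq:oneS} by $130^ke^{-6r}\le e^{5k-6r}\le e^{-r}$.

\emph{Step 3: all sets at once.} Write $d_i=L+|\eta_i|$ and
$d(S)=\sum_{i\in S}d_i$. If $\Theta_S\ge64\,d(S)$, then the event in
\eqref{eq:oneS} occurs for the integer $r=\lfloor d(S)\rfloor\ge kL$.
Since $ne^{-L}\le\frac12$, the probability that this happens for some
non-empty $S$ is at most
\[
  \sum_{k=1}^nn^k\sum_{r\ge kL}e^{-r}\le2\sum_{k\ge1}(ne^{-L})^k\le4ne^{-L}.
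\]
It remains to show that $\lmax(R^TM_LR)\le L$ whenever $RR^T\preceq B$
and $\Theta_S\le64\,d(S)$ for all $S$.

\emph{Step 4: from sets to the operator norm.} We use a level set
decomposition of the kind familiar from \citet{bl}. Let
$G=\{i:|\eta_i|\le\Lambda\}$, and suppose that $G$ is non-empty. Let
$\xi$ be supported on $G$ with $\sum_id_i\xi_i^2=1$, and put
$S_s=\{i:|\xi_i|>s\}$. Since
$\xi_i=\int_0^\infty\operatorname{sign}(\xi_i)1\{i\in S_s\}\,ds$,
\[
  |R^TX^T\xi|\le\int_0^\infty\Theta_{S_s}^{1/2}\,ds
  \le8\int_0^\infty d(S_s)^{1/2}\,ds ,
\]
where $\Theta_\emptyset=0$. The range $s\le d(G)^{-1/2}$ contributes at
most $1$ to the last integral, and $S_s$ is empty for $s\ge L^{-1/2}$.
Also $\int_0^\infty s\,d(S_s)\,ds=\frac12$. By Cauchy--Schwarz, the
remaining range contributes at most $\frac12[\log\{d(G)/L\}]^{1/2}$. As
$d(G)/L\le n(1+\Lambda)$,
\[
  |R^TX^T\xi|^2\le80\,[1+\log\{d(G)/L\}]\le80\ell .
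\]
Maximizing over $\xi$ shows that
$R^T(\sum_{i\in G}x_ix_i^T/d_i)R\preceq80\ell I$, which is trivially
true when $G$ is empty. The other observations satisfy
$\sum_{i\notin G}x_ix_i^T/d_i\preceq X^TX/(L+\Lambda)\preceq B^{-1}$.
Therefore
\[
  R^TM_LR\preceq80\ell I+2R^TB^{-1}R\preceq(80\ell+2)I\preceq LI .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We may assume that $\beta=\mu+Ru$ on the underlying probability space.
Define
\[
  \lambda=\lmax\big(R^TM_L(\beta)R\big),\qquad
  \cD(h)=\E\{\nabla h^TM_1(\beta)^{-1}\nabla h\}.
\]
We first show that a function with small $\cD(h)$ has little mass on
the event that $\lambda$ is large.

\begin{lemma}
  \label{lem:hardy}
  If $h$ is regular with mean zero, then
  $\E[h(\beta)^21\{\lambda>2L\}]\le1025\,L\,\cD(h)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/(4L)$. Given $(Z,u)$, draw independent variables
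\[
  y_i'\sim\mathrm{Bernoulli}\{F(\varepsilon\eta_i)\},\qquad
  W_i'\sim\mathrm{PG}(1,\varepsilon|\eta_i|),\qquad i=1,\dots,n,
\]
and let $Y=(y',W')$. The hyperbolic cosines cancel in the likelihood of
$Y$, which as a function of $\beta$ is proportional to
\[
  \exp\Big\{\varepsilon\sum_{i=1}^n(y_i'-\tfrac12)\eta_i
  -\tfrac12\beta^TP_Y\beta\Big\},
  \qquad P_Y=\varepsilon^2\sum_{i=1}^nW_i'x_ix_i^T .
\]
So the law of $\beta$ given $Y$ is the posterior for $(X,y)$ under a
normal prior with covariance matrix $(B^{-1}+P_Y)^{-1}\preceq B$. Given
$(Y,Z)$, the negative log-density of $u$ has Hessian at most
$\Gamma=I+R^TP_YR$. Conditionally on $Y$, therefore,
Proposition~\ref{prop:width} applies with $u$ replaced by
$\Gamma^{1/2}u$ and $R$ by $R\Gamma^{-1/2}$. It shows that, almost
surely,
\begin{equation}
  \label{eq:cond}
  P(\lambda'>L\mid Y)\le4ne^{-L},\qquad\text{where}\quad
  \lambda'=\max_{|z|=1}\frac{z^TR^TM_L(\beta)Rz}{1+z^TR^TP_YRz}\,.
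\end{equation}

Next we relate $\lambda$ to $\lambda'$. Condition on $(\beta,Z)$, and
suppose that $\lambda>2L$. Choose a unit vector $z$ such that $v=Rz$
satisfies $v^TM_Lv=\lambda$. By \eqref{eq:mj},
$\varepsilon m(\varepsilon|\eta_i|)\le1/(4L+|\eta_i|)$, so
$\E(v^TP_Yv\mid\beta,Z)\le\varepsilon\lambda$. By Markov's inequality,
$v^TP_Yv\le\lambda/(2L)$ with conditional probability at least
$\frac12$. In that case $\lambda'\ge\lambda/\{1+\lambda/(2L)\}>L$.
Hence
\begin{equation}
  \label{eq:two}
  \E[h^21\{\lambda>2L\}]\le2\,\E[h^21\{\lambda'>L\}].
\end{equation}

Now apply the entropy inequality
$\E(h^2\psi)\le\Ent(h^2)+\E(h^2)\log\E e^\psi$ conditionally on $Y$,
with $\psi=(L/2)1\{\lambda'>L\}$. The negative log-density of $\beta$
given $Y$ has Hessian at least $B^{-1}+P_Y$. So \eqref{eq:BE} and
\eqref{eq:cond} give
\[
  \frac L2\,\E[h^21\{\lambda'>L\}\mid Y]
  \le2\,\E\{\nabla h^T(B^{-1}+P_Y)^{-1}\nabla h\mid Y\}
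  +4ne^{-L/2}\,\E(h^2\mid Y).
\]
We take expectations of the two terms on the right. By \eqref{eq:inv},
\[
  \E\{(\varepsilon^2W_i')^{-1}\mid\beta\}\le128L^2(1+|\eta_i|),
\]
and so \eqref{eq:jensen} gives
$\E\{(B^{-1}+P_Y)^{-1}\mid\beta\}\preceq128L^2M_1(\beta)^{-1}$. The
first term therefore has mean at most $256L^2\cD(h)$. For the second,
\eqref{eq:BE} and $M_1\preceq(1+\Lambda)B^{-1}$ give
$\E h^2\le(1+\Lambda)\cD(h)$, and $n(1+\Lambda)e^{-L/2}\le1$. Combining
these bounds with \eqref{eq:two},
\[
  \E[h^21\{\lambda>2L\}]\le\frac4L(256L^2+4)\cD(h)\le1025\,L\,\cD(h).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h$ be regular with mean zero. Fix $Z$, and regard $h$, $\lambda$
and $d_i=L+|\eta_i|$ as functions of $u$. If every $d_i$ changes by a
factor of at most $1+\delta$, then so does $\lambda$. Moreover,
$|R^Tx_i|^2\le\lambda d_i$ by the definition of $\lambda$. It follows
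that $\lambda$ is locally Lipschitz and that, almost everywhere,
\[
  |\nabla_u\lambda|\le\lambda\max_i\frac{|R^Tx_i|}{d_i}
  \le\lambda\sqrt{\lambda/L}\,.
\]
Let $\chi$ equal $1$ when $\lambda\le2L$, equal $0$ when $\lambda\ge4L$,
and be linear in $\lambda$ in between. Then
$|\nabla_u\chi|\le4\cdot1\{\lambda>2L\}$ almost everywhere. Wherever
$\chi\ne0$,
\[
  RR^T\preceq4L\,M_L(\beta)^{-1}\preceq4L^2M_1(\beta)^{-1}.
\]
By \eqref{eq:BE}, the conditional law of $u$ has Poincar\'e constant at
most $\kappa$. Therefore
\begin{align*}
  \Var(h\mid Z)
  &\le2\Var(\chi h\mid Z)+2\,\E\{(1-\chi)^2h^2\mid Z\}\\
  &\le4\kappa\,\E\{\chi^2|R^T\nabla h|^2+h^2|\nabla_u\chi|^2\mid Z\}
    +2\,\E[h^21\{\lambda>2L\}\mid Z]\\
  &\le16\kappa L^2\,\E(\nabla h^TM_1^{-1}\nabla h\mid Z)
    +66\kappa\,\E[h^21\{\lambda>2L\}\mid Z],
\end{align*}
where $\nabla h$ is the gradient with respect to $\beta$. Take
expectations, and use Lemma~\ref{lem:hardy} and $L\ge82$, to obtain
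\[
  \cE_Z(h)\le\kappa(16L^2+67650L)\cD(h)\le841\kappa L^2\,\cD(h).
\]
Neither side changes when a constant is added to $h$, so this holds for
all regular $h$. By \eqref{eq:mj}, $M_1\succeq J$. Since $L\le83\ell$,
Lemma~\ref{lem:transfer} gives
\[
  \cE_Z(f)\le842\kappa L^2\cE(f)\le6\times10^6\,\kappa\ell^2\,\cE(f).
\]
The bound on $\gamma_Z$ is immediate. From \eqref{eq:tau} we get
$\tau(f)+1\le C\kappa\ell^2\{\tau_Z(f)+1\}$, and $\tau_Z(f)\ge1$
completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:obs}}
\label{app:obs}

\begin{proof}
\emph{Part (a).} Fix $i$, and write $\tilde a=a-(y_i-\frac12)$. Identity
\eqref{eq:obs} says that
\[
  \int e^{\tilde a\eta-t\eta^2/2}\,d\nu_i=\frac1{2\cosh(\eta/2)}
  \qquad\text{for all }\eta\in\R .
\]
Let $s>0$ and $r=(\eta_i^2+2s)^{1/2}$. Then
$\eta_i=\alpha r+(1-\alpha)(-r)$ for some $\alpha\in(0,1)$. By
convexity of the exponential function,
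\[
  \int e^{\tilde a\eta_i-tr^2/2}\,d\nu_i
  \le\int\{\alpha e^{\tilde ar}+(1-\alpha)e^{-\tilde ar}\}e^{-tr^2/2}\,d\nu_i
  =\frac1{2\cosh(r/2)}\,.
\]
Multiplying by $2\cosh(\eta_i/2)$ and comparing with \eqref{eq:lap}, we
find
\begin{equation}
  \label{eq:order}
  \E(e^{-st_i}\mid\beta)\le\E(e^{-sW_i}\mid\beta).
\end{equation}
The inequality is strict unless $\tilde a=0$ almost everywhere, in
which case $\nu_i=\nu_i^{\mathrm{PG}}$ by uniqueness of Laplace
transforms.

For $Q\succ0$, $x\ne0$ and $\omega=x^TQ^{-1}x$, the Sherman--Morrison
formula can be written as
\[
  (Q+txx^T)^{-1}=Q^{-1}-\frac{Q^{-1}xx^TQ^{-1}}{\omega}
  \Big(1-\int_0^\infty e^{-s}e^{-s\omega t}\,ds\Big).
\]
Take the vectors $t$ and $W$ to be independent given $\beta$, and
replace $t_i$ by $W_i$ one coordinate at a time. By \eqref{eq:order},
each replacement adds a positive semidefinite matrix to the conditional
mean of $\Sigma$. That matrix is non-zero if $x_i\ne0$ and
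$\nu_i\ne\nu_i^{\mathrm{PG}}$. Thus
\begin{equation}
  \label{eq:sigma}
  \E\{\Sigma(t)\mid\beta\}\preceq\E\{\Sigma(W)\mid\beta\}
  \qquad\text{for every }\beta .
\end{equation}
For $f(\beta)=v^T\beta$ we have $\cE_Z(f)=v^T\E\Sigma(t)v$ and
$\cE(f)=v^T\E\Sigma(W)v$, so (a) follows.

\emph{Part (b).} We claim that, for $W\sim\mathrm{PG}(1,\eta)$,
\begin{equation}
  \label{eq:43}
  j(\eta)\,\E(1/W)\le4/3 .
\end{equation}
This is trivial at $\eta=0$, where $j$ vanishes. For $\eta>0$ put
$q=e^{-\eta}$, and note that $1/(1+q)\ge(\eta+1)/(\eta+2)$. By
\eqref{eq:mj} and \eqref{eq:inv},
\[
  j(\eta)\,\E\frac1W\le\frac{\eta+2}{\eta}\Big(1-q-\frac{2\eta q}{1+q}\Big)
  \le\frac{\eta+2-q(2+3\eta+2\eta^2)}{\eta}\,.
\]
So it suffices to check that $(6-\eta)e^\eta\le6+9\eta+6\eta^2$. For
$\eta\ge9/2$, the left side is at most $e^5<149$ and the right side is
at least $168$. For $\eta\le9/2$, the left side equals
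$\sum_{k\ge0}(6-k)\eta^k/k!$, which is at most
\[
  6+5\eta+2\eta^2+\frac{\eta^3}2+\frac{\eta^4}{12}+\frac{\eta^5}{120}
  \le6+5\eta+6.7\eta^2\le6+9\eta+6\eta^2 .
\]
This proves \eqref{eq:43}. Consequently,
\[
  H(\beta):=\frac43\Big\{B^{-1}+\sum_{i=1}^n
  \frac{x_ix_i^T}{\E(1/W_i\mid\beta)}\Big\}\succeq J(\beta).
\]
For regular $h$, apply \eqref{eq:BE} to the normal law of $\beta$ given
$Z$, and then use \eqref{eq:sigma} and \eqref{eq:jensen}. The result is
\[
  \cE_Z(h)\le\E\{\nabla h^T\Sigma(t)\nabla h\}
  \le\tfrac43\,\E\{\nabla h^TH(\beta)^{-1}\nabla h\}.
\]
Lemma~\ref{lem:transfer} with $c=4/3$ gives (b), together with
\begin{equation}
  \label{eq:fine}
  \cE_Z(K\phi)\le\tfrac43\langle\phi,K(I-K)\phi\rangle
  \qquad\text{for all }\phi\in L^2(\pi).
\end{equation}

\emph{Part (c).} \citet{dh} showed that $K$ is trace-class and that
$\gamma>0$. The first inequality is trivial if $\gamma=1$. Otherwise
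$1-\gamma$ is an eigenvalue with a mean-zero eigenfunction $\phi$, and
\eqref{eq:fine} yields $\gamma_Z\le\frac43\gamma/(1-\gamma)$, as
required. For the second inequality, let $\phi=(I-K)^{-1}f$, with the
inverse taken on mean-zero functions, and put $h=\frac34K\phi$ in
\eqref{eq:tau}. By \eqref{eq:fine},
\[
  \frac{\tau_Z(f)+1}2\ge\Big(\frac32-\frac34\Big)\langle f,K\phi\rangle
  =\frac34\cdot\frac{\tau(f)-1}2\,.\qedhere
\]
\end{proof}

\end{document}
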